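# Slopes, Jumps and Dimension-Free Convexification of Quasiconvex Polynomials

Claude

*Autonomous unpublished manuscript*

We introduce the jump index of a quasiconvex function, which compares its slopes with its jumps along segments, and show that it controls the failure of convexity in every dimension. For a polynomial of degree $d$ that is quasiconvex on a convex set, the index is at most $M_d=\lfloor (d+1)^2/4\rfloor$. Such a polynomial, if nonnegative, is therefore at most $M_d$ times its convex envelope, and $M_d$ is best possible. If its minimum is attained and equals zero, an explicit transform approximates it within a factor $1+\varepsilon$ by a root of a convex polynomial whose degree is bounded in terms of $d$ and $\varepsilon$ only. We deduce sharp bounds for the Lagrangian duality gap when the data are bounded below. Finally, unless P = NP, $M_d$ is the exact approximation threshold for minimizing, up to a small additive error, a sum of nonnegative quasiconvex polynomials of fixed degree $d$ over a polytope.

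Keywords: Quasiconvexity, convex envelope, Jensen inequality, duality gap, polynomial optimization.

2020 Mathematics Subject Classification: 90C26, 26B25, 90C46, 90C23.

## 1. Introduction

A convex function is controlled by its slopes, whereas quasiconvexity only compares values. Flores-Bazán and Hadjisavvas [15] showed that the behavior of a quasiconvex function at infinity is well described by its jumps $f(x+tv)-f(x)$. They applied this idea to the problem and its Lagrangian dual

$$\mu\doteq\inf\{f(x): x\in C,\ g_i(x)\le 0,\ i=1,\dots,m\},\qquad \nu\doteq\sup_{\Lambda\in\mathbb R^m_+}\inf_{x\in C}\{f(x)+\Lambda^\top g(x)\}. \tag{1}$$

Their Theorem 5.2 gives $\mu=\nu$ under an asymptotic condition, provided that the closure of $F(C)+\mathbb R^{1+m}_+$ is convex, where $F=(f,g_1,\dots,g_m)$.

Quasiconvexity does not supply this last property. Take the increasing cubic $f(x)=3x^3-6x^2+4x$, $C=[0,1]$ and $g_1(x)=\tau-x$ with $\tau>0$ small. Then $\nu\le\tau$, while $\mu=f(\tau)$ is close to $4\tau$. So one has to ask how far from convex a quasiconvex problem can be.

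The question goes back to de Finetti [12] and Fenchel [14], who showed that an increasing change of scale need not make a quasiconvex function convex. Qualitative approximation results are available [17]. Among polynomials, quasiconvex quadratics can be convexified [5], and quasiconvex forms of even degree on $\mathbb R^n$ are convex [2]. A positive polynomial on a compact convex set becomes convex after multiplication by $(1+\|x\|^2)^N$, but $N$ cannot be bounded in terms of the degree [18]. Shapley–Folkman estimates of the duality gap [4, 13] rely on separable structure. We know of no earlier bound, for general quasiconvex polynomials, that depends on the degree alone.

In this paper we find the best such bound. Set

$$M_d\doteq\Big\lfloor \frac{(d+1)^2}{4}\Big\rfloor,\qquad\text{so that}\qquad M_1,M_2,M_3,M_4,M_5,\ldots=1,2,4,6,9,\ldots$$

Let $f$ be a polynomial of degree at most $d$, in any number of variables, that is quasiconvex on a convex set $C$, and let $f_*=\inf_C f$. We prove the following.

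(i) If $X,X_1,\dots,X_{M_d}$ are independent, identically distributed and take finitely many values in $C$, then
$$f(\mathbb E X)\le \mathbb E\max\{f(X_1),\dots,f(X_{M_d})\}.\tag{2}$$
If $f_*$ is finite, then $f-f_*\le M_d(\operatorname{co}f-f_*)$.

(ii) If $f_*$ is attained, then $f-f_*$ is within a factor $1+\varepsilon$ of a root of a polynomial that is convex on $C$ and has degree $O(d\varepsilon^{-1}\log(2d/\varepsilon))$, for $0<\varepsilon\le1$. If in addition $C=\mathbb R^n$, then $f-f_*$ is exactly a Bregman divergence of a convex polynomial of the same degree.

(iii) If $C$ is a polyhedron, $f_*$ is finite and (1) is feasible with affine constraints, then $\mu-f_*\le M_d(\nu-f_*)$. For quasiconvex polynomial constraints that are bounded below, the same holds after an explicit relaxation of the constraints defining $\mu$.

(iv) For fixed $d$, a sum of such polynomials, each nonnegative on a polytope $C$, can be minimized in polynomial time within a factor $(1+\varepsilon)M_d$ and an exponentially small additive error.

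The constant $M_d$ cannot be lowered in (i) or (iii), nor in (iv) unless P = NP.

The paper is organized as follows. Section 2 fixes the notation. Section 3 introduces the jump index and proves (i). Section 4 presents a linear operator that turns quasiconvex functions into convex ones, and proves (ii). Section 5 deals with the duality gap, and Section 6 with sums.

## 2. Notations and basic definitions

Throughout, $C\subseteq\mathbb R^n$ is nonempty and convex, and $a_+\doteq\max\{a,0\}$. For $f:C\to\mathbb R$ we write
$$f_*\doteq\inf_C f,\qquad S_\lambda(f)\doteq\{x\in C: f(x)\le\lambda\}.$$
The function is *quasiconvex* if every $S_\lambda(f)$ is convex. Its *convex envelope* $\operatorname{co}f(x)$ is the infimum of $\sum t_jf(x_j)$ over all finite convex combinations $x=\sum t_jx_j$ of points of $C$. Differentiability is always understood on an open set containing $C$.

When $C$ is closed, $C^\infty$ is its asymptotic cone and we extend $f$ by $+\infty$. Following [15], the *zero-scale asymptotic function* is
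$$f^\infty_{0,q}(v)\doteq\sup_{x\in C}\sup_{t>0}\,(f(x+tv)-f(x)).$$
We write $f\in\mathcal C$ if, along every half-line in $C$, $f$ either is nonincreasing or tends to $+\infty$.

We use three classical quadrature rules for $\int_0^1$, all with positive weights [11].

(Q1) *Gauss.* The nodes $0<s_1<\dots<s_k<1$ are symmetric about $1/2$. The rule is exact up to degree $2k-1$.

(Q2) *Radau.* The nodes are $0$ and $k-1$ points of $]0,1[$. The weight at $0$ is $1/k^2$, and the rule is exact up to degree $2k-2$.

(Q3) *Lobatto.* The nodes are $0$, $1$ and $k-1$ points of $]0,1[$. The weight at $0$ is $1/(k(k+1))$, and the rule is exact up to degree $2k-1$.

In (Q2) and (Q3), the monic polynomial whose zeros are the interior nodes is a shifted Jacobi polynomial with rational coefficients. The nodes in (Q1) are the zeros of the shifted Legendre polynomial $1-k(k+1)s+\cdots$. Hence $\sum_j1/s_j=k(k+1)$, and
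$$\rho_k\doteq\frac{1-s_1}{s_1}\le\sum_{j=1}^k\frac{1-s_j}{s_j}=k^2.\tag{3}$$

## 3. The jump index

### 3.1. Basic properties

The *jump index* $\kappa(f)$ of $f:C\to\mathbb R$ is the least $\kappa\ge1$ such that
$$\frac{f(x+t(y-x))-f(x)}{t}\le\kappa\,(f(y)-f(x))_+\qquad\forall x,y\in C,\ \forall t\in\,]0,1].\tag{4}$$
If there is no such number, $\kappa(f)\doteq+\infty$. Part (c) below shows that finiteness of the index is a quantitative form of membership in $\mathcal C$.

**Proposition 3.1.** *Let $f:C\to\mathbb R$. The following assertions hold.*

(a) *$\kappa(f)=1$ if and only if $f$ is convex. If $\kappa(f)<+\infty$, then $f$ is quasiconvex.*

(b) *If $\theta$ is convex and nondecreasing on an interval containing $f(C)$, then $\kappa(\theta\circ f)\le\kappa(f)$.*

(c) *If $C$ is closed and $\kappa(f)<+\infty$, then $f\in\mathcal C$, and $f^\infty_{0,q}$ takes only the values $0$ and $+\infty$.*

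(d) *Let $f$ be differentiable and quasiconvex. If $x,y\in C$ and $\nabla f(x)^\top(y-x)>0$, then $f$ is nondecreasing along the segment from $x$ to $y$. If $\kappa\geq1$ and*
$$\nabla f(x)^\top(y-x)\le\kappa\,(f(y)-f(x))\tag{5}$$
*for all such pairs, then $\kappa(f)\le\kappa$.*

**Proof.** (a): For $\kappa=1$ and $f(x)\le f(y)$, (4) is the convexity inequality. For $f(x)\ge f(y)$ it is the quasiconvexity inequality.

(b): Let $\kappa=\kappa(f)$ be finite. Since $\theta\circ f$ is quasiconvex, we may assume $f(x)\le f(y)$. Then $f(x+t(y-x))\le(1-\tau)f(x)+\tau f(y)$ with $\tau=\min\{1,\kappa t\}$, and we apply $\theta$.

(c): If $f$ fails to be nonincreasing on a half-line with direction $v$, then $f(x+tv)>f(x)$ for some $x$ on it and some $t>0$. For $T\ge t$, (4) gives
$$f(x+Tv)-f(x)\ge\frac{T}{\kappa(f)\,t}\,(f(x+tv)-f(x)),$$
and the right-hand side tends to $+\infty$ with $T$. For $v\notin C^\infty$, clearly $f^\infty_{0,q}(v)=+\infty$.

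(d): Put $\varphi(s)=f(x+s(y-x))$. If $\varphi'(0)>0$, quasiconvexity forces $\varphi(s)>\varphi(0)$ for all $s\in\,]0,1]$. For $0<s<s'\le1$, the inequality $\varphi(s)\le\max\{\varphi(0),\varphi(s')\}$ then gives $\varphi(s)\le\varphi(s')$.

To prove (4), take any $x,y$ with $f(x)\le f(y)$, so that $\varphi\le\varphi(1)$ on $[0,1]$. For $s<1$ we have
$$(1-s)\varphi'(s)\le\kappa(\varphi(1)-\varphi(s)).$$
This is (5) where $\varphi'(s)>0$, and it is trivial elsewhere. So $(\varphi(1)-\varphi(s))(1-s)^{-\kappa}$ is nondecreasing, and
$$\varphi(t)-\varphi(0)\le(1-(1-t)^\kappa)(\varphi(1)-\varphi(0))\le\kappa t\,(\varphi(1)-\varphi(0)).\qquad\square$$

Condition (4) involves only two points. The next theorem passes to any number of points with no loss in the constant. For increasing functions of one variable, an implication of the type (a)⇒(b) appears in the study of risk aversion by Chateauneuf and Cohen [10].

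**Theorem 3.2.** *Let $f:C\to\mathbb R$ and $1\le\kappa<+\infty$. The following assertions are equivalent:*

(a) *$\kappa(f)\le\kappa$;*

(b) *whenever $x_j\in C$, $f(x_1)\le\dots\le f(x_N)$, $t_j>0$ and $\sum t_j=1$, one has*
$$f\Big(\sum_{j=1}^Nt_jx_j\Big)\le\sum_{j=1}^N(T_j^\kappa-T_{j-1}^\kappa)f(x_j),\qquad T_j\doteq t_1+\dots+t_j,\quad T_0\doteq0;\tag{6}$$

(c) *$(f-c)_+\le\kappa\operatorname{co}\big((f-c)_+\big)$ on $C$, for every $c\in\mathbb R$.*

*If they hold and $f_*$ is finite, then*
$$\operatorname{co}f-f_*\le f-f_*\le\kappa\,(\operatorname{co}f-f_*).\tag{7}$$

**Proof.** (a)⇒(b): We begin with two points. Let $f(x)\le f(y)$ and $0<t<1$. For $l\in\mathbb N$ put
$$\theta=(1-t)^{1/l},\qquad z_j=y+\theta^j(x-y),\qquad D_j=f(y)-f(z_j).$$
Quasiconvexity gives $D_j\ge0$. Since $z_{j+1}=z_j+(1-\theta)(y-z_j)$, (4) yields $D_{j+1}\ge(1-\kappa(1-\theta))D_j$. For large $l$ this factor is positive, and its $l$-th power tends to $(1-t)^\kappa$. As $z_l=x+t(y-x)$, we obtain
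$$f(x+t(y-x))\le(1-t)^\kappa f(x)+(1-(1-t)^\kappa)f(y).\tag{8}$$

Now let $y_j=T_j^{-1}\sum_{i\le j}t_ix_i$. By quasiconvexity and the ordering of the points, $f(y_{j-1})\le f(x_j)$ for $j\geq2$. So (8) applies to the pair $y_{j-1},x_j$ with $1-t=T_{j-1}/T_j$, and gives
$$T_j^\kappa f(y_j)\le T_{j-1}^\kappa f(y_{j-1})+(T_j^\kappa-T_{j-1}^\kappa)f(x_j).$$
Summing over $j\ge2$ and using $y_1=x_1$, we get (6).

(b)⇒(c): The weights in (6) sum to $1$ and satisfy $0\le T_j^\kappa-T_{j-1}^\kappa\le\kappa t_j$. Hence $f(\sum t_jx_j)-c\le\kappa\sum t_j(f(x_j)-c)_+$.

(c)⇒(a): Take $c=f(x)$ and the combination $(1-t)x+ty$.

Finally, (7) follows from (c) with $c=f_*$. $\square$

**Remark 3.3.** Let $X=x_j$ with probability $t_j$. If $\kappa$ is an integer, the right-hand side of (6) is the expected maximum of $\kappa$ independent copies of $f(X)$.

### 3.2. Polynomials and analytic functions

By Proposition 3.1(d), the index of a quasiconvex polynomial is decided on segments where it is monotone. On those we can use Bernstein's derivative bound for monotone polynomials [9], whose short proof we include. Quadrature rules were used in a related way for convex polynomials in [1]; see also [25].

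**Theorem 3.4.** *Let $f$ be a polynomial of degree at most $d$, $d\ge1$, that is quasiconvex on $C$.*

(a) *One has $\kappa(f)\le M_d$. In particular (2) holds, and so does (7) with $\kappa=M_d$ when $f_*$ is finite.*

(b) *If $d$ is even and $f$ is quasiconvex on all of $\mathbb R^n$, then $\kappa(f)\le M_{d-1}=d^2/4$.*

(c) *There is a polynomial $h_d$ of degree $d$ with rational coefficients, increasing on $[0,1]$, and on $\mathbb R$ if $d$ is odd, such that*
$$h_d(0)=0,\qquad h_d(1)=1,\qquad h_d'(0)=M_d.$$
*Consequently, the constants in (a) and (b) are best possible.*

**Proof.** Let $\nabla f(x)^\top(y-x)>0$, and let $q$ be the derivative of $s\mapsto f(x+s(y-x))$. Then $\deg q\le d-1$, and $q\ge0$ on $[0,1]$ by Proposition 3.1(d). Inequality (5) reads $q(0)\le\kappa\int_0^1q$.

(a): Use (Q2) if $d=2k-1$ and (Q3) if $d=2k$. The rule is exact for $q$, and its weight at $0$ is $1/M_d$. Dropping the other terms gives $\int_0^1q\ge q(0)/M_d$.

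(b): Let $d=2k$. Now $q\ge0$ on $[0,+\infty[$, so the coefficient $c$ of $s^{2k-1}$ in $q$ is nonnegative. Let $\pi$ be the monic polynomial whose zeros are the interior nodes of (Q2). Then $q-cs\pi^2$ has degree at most $2k-2$ and agrees with $q$ at all the nodes. Therefore
$$\int_0^1q\ge\int_0^1(q-cs\pi^2)\ge q(0)/k^2.$$

(c): Let $\pi$ be the monic polynomial whose zeros are the interior nodes of the rule used in (a). Put $q=\pi^2$ for odd $d$ and $q=(1-s)\pi^2$ for even $d$. Then $q$ vanishes at every node except $0$, so $\int_0^1q=q(0)/M_d$. Take $h_d(t)=\int_0^tq\big/\int_0^1q$.

On $C=[0,1]$ we have $\operatorname{co}h_d(t)\le t$, while $h_d(t)/t\to M_d$ as $t\downarrow0$. Thus (7), and hence (4) and (6), fail for every smaller constant. For (b), use $h_{d-1}$. $\square$

For $d=2$, part (b) is the classical fact that a quasiconvex quadratic function on $\mathbb R^n$ is convex.

Finiteness of the index extends to analytic functions. The estimate behind this is a Bernstein-type inequality for an analytic family; compare [24].

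**Proposition 3.5.** *Let $C$ be compact, and let $f$ be real analytic near $C$ and quasiconvex on $C$. Then $\kappa(f)<+\infty$.*

**Proof.** Choose a polytope $Q\supseteq C$ near which $f$ is analytic. The functions
$$A(x,y)=\int_0^1\big(f(x+s(y-x))-f(x)\big)^2ds,\qquad B(x,y)=\big(\nabla f(x)^\top(y-x)\big)^2$$
are analytic near $Q\times Q$. If $f$ is monotone on $[x,y]$, then $A(x,y)\le(f(y)-f(x))^2$. By Proposition 3.1(d), it suffices to show that $B\le cA$ on $Q\times Q$ for some $c$.

Suppose not. Then the semianalytic set $\{(x,y,\eta)\in Q\times Q\times\,]0,+\infty[\,:A<\eta B\}$ has an adherent point with $\eta=0$. The curve selection lemma [20] gives an analytic arc $(x(\tau),y(\tau),\eta(\tau))$ with $\eta(0)=0$ that lies in this set for small $\tau>0$.

The function $f(x(\tau)+s(y(\tau)-x(\tau)))-f(x(\tau))$ is analytic near $\{0\}\times[0,1]$. It is not identically zero, because $B>0$ on the arc for $\tau>0$. Write it as $\tau^l\Psi(\tau,s)$ with $\Psi$ analytic and $\Psi(0,\cdot)\not\equiv0$. Then
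$$\int_0^1\Psi(\tau,s)^2ds<\eta(\tau)\,(\partial_s\Psi(\tau,0))^2,$$
and letting $\tau\downarrow0$ gives a contradiction. $\square$

Smoothness is not enough. For $f(t)=-e^{-1/(1-t)}$ on $[0,1]$, with $f(1)=0$, the ratio $(1-t)f'(t)/(f(1)-f(t))=1/(1-t)$ is unbounded.

## 4. A linear convexification of quasiconvex functions

The convex envelope of a polynomial is in general neither explicit nor polynomial. We now construct a convex substitute that is both.

In this section the minimum is attained, and after translations we assume $0\in C$ and $f\ge f(0)=0$. Attainment is automatic for a polynomial that is quasiconvex and bounded below on a polyhedron [21, Theorem 1]. We integrate the jumps from the minimizer, divided by $s^2$:
$$(\mathcal Tf)(x)\doteq\int_0^1\frac{f(sx)}{s^2}\,ds,\qquad x\in C.\tag{9}$$
In one variable such integrals are familiar from the theory of Orlicz functions. Radial integrals of log-concave functions are used to produce norms in [7].

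**Theorem 4.1.** *Let $f:C\to\mathbb R$ be quasiconvex with $f\ge f(0)=0$. Then $\mathcal Tf:C\to[0,+\infty]$ is convex. If $f$ is continuous and $G=\mathcal Tf$ is finite and differentiable, then*
$$f(x)=\nabla G(x)^\top x-G(x)\qquad\forall x\in C.\tag{10}$$
*That is, $f(x)$ is the Bregman divergence $G(0)-G(x)-\nabla G(x)^\top(0-x)$.*

**Proof.** For $\lambda>0$, the set $S_\lambda(f)$ is convex and contains $0$. So its gauge $N_\lambda(x)=\inf\{r>0:x\in rS_\lambda(f)\}\in[0,+\infty]$ is convex.

Let $x\in C$ and $0<s\le1$. Then $f(sx)\le\lambda$ if $sN_\lambda(x)<1$, and $f(sx)>\lambda$ if $sN_\lambda(x)>1$. Hence
$$\int_{\{s\in]0,1]\,:\,f(sx)>\lambda\}}\frac{ds}{s^2}=(N_\lambda(x)-1)_+ .$$
The function $s\mapsto f(sx)$ is nondecreasing, and therefore measurable. Tonelli's theorem gives
$$(\mathcal Tf)(x)=\int_0^{\infty}(N_\lambda(x)-1)_+\,d\lambda,$$
which is convex in $x$. For (10), differentiate the identity $G(tx)=t\int_0^tf(sx)s^{-2}ds$ from the left at $t=1$. $\square$

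**Remark 4.2.** The operator $\mathcal T$ gives a convex interpretation of the zero-scale asymptotic function. Let in addition $C$ be closed and $f$ lsc. Let $v\in C^\infty$, and suppose that $\sigma=\int_0^\infty f(sv)s^{-2}ds$ is finite. Then, as $t\to+\infty$,
$$\sigma t-(\mathcal Tf)(tv)=t\int_t^\infty\frac{f(sv)}{s^2}\,ds\ \longrightarrow\ \sup_{s>0}f(sv)=f^\infty_{0,q}(v).$$
The last equality holds because the largest jump starts at a minimizer [15, Corollary 3.7]. So $-f^\infty_{0,q}(v)$, when finite, is the intercept of the asymptote of $\mathcal Tf$ along $v$.

Since $\mathcal T$ is linear and divides a form of degree $j\ge2$ by $j-1$, it is well suited to polynomials.

**Theorem 4.3.** *Let $f$ be a polynomial of degree at most $d$ that is quasiconvex on $C$, with $f\ge f(0)=0$ on $C$. Let $p\ge1$ be an integer. If $p=1$, assume that $\nabla f(0)=0$, as happens when $0\in\operatorname{int}C$. Write $f^p=\sum_{j\ge2}\varphi_j$, with $\varphi_j$ homogeneous of degree $j$, and set*
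$$G_p\doteq\sum_{j\ge2}\frac{\varphi_j}{j-1},\qquad k\doteq\lceil pd/2\rceil .$$

(a) *The polynomial $G_p$ is convex on $C$, and $f(x)^p=\nabla G_p(x)^\top x-G_p(x)$.*

(b) *One has $\rho_k^{-1}f^p\le G_p\le\rho_kf^p$ on $C$, where $\rho_k\le k^2$ is given by (3). For $p=1$ and even $d$, neither constant can be improved.*

(c) *If $C=\mathbb R^n$ and $0$ is the only minimizer, then the polynomial map $\nabla G_1$ is a homeomorphism of $\mathbb R^n$, and $f\circ(\nabla G_1)^{-1}$ is convex.*

**Proof.** (a): The function $f^p$ is quasiconvex on $C$ and $G_p=\mathcal T(f^p)$, so Theorem 4.1 applies.

(b): Fix $x\in C$ and put $u(s)=f(sx)^p$. This polynomial is nondecreasing on $[0,1]$, and $u(0)=u'(0)=0$. Thus $u'(s)=sq(s)$, where $q\ge0$ on $[0,1]$ and $\deg q\le2k-2$. Integration by parts gives
$$G_p(x)=\int_0^1u'(s)\Big(\frac1s-1\Big)ds=\int_0^1(1-s)q(s)\,ds,\qquad\text{while}\qquad f(x)^p=\int_0^1s\,q(s)\,ds.$$
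Rule (Q1) is exact for the last two integrals. By symmetry of the nodes, $\rho_k^{-1}\le(1-s_j)/s_j\le\rho_k$ for all $j$, which proves the bounds.

For sharpness, take $C=\mathbb R$ and $f'(s)=s\prod_{j\ne i}(s-s_j)^2$. Then $G_1(1)/f(1)=(1-s_i)/s_i$, and we choose $i=1$ or $i=k$.

(c): By (b), the convex function $G_1$ has $0$ as its only minimizer, so its sublevel sets are bounded. If $G_1$ were affine on a segment, it would be affine and nonnegative, hence constant, on a whole line. So $G_1$ is strictly convex.

On each half-line from $0$, $G_1$ is a nonzero nonnegative polynomial with no linear term. Hence $G_1(tv)/t\to+\infty$ for $v\ne0$. A differentiable convex function on $\mathbb R^n$ with these two properties has a gradient map that is a homeomorphism of $\mathbb R^n$ [23, Theorems 26.5 and 26.6]. Finally, (a) says that $f=G_1^*\circ\nabla G_1$, where $G_1^*$ is the conjugate function. $\square$

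**Corollary 4.4.** *Let $f$ be a polynomial of degree at most $d$ that is quasiconvex on $C$ and attains its infimum there. Let $0<\varepsilon\le1$. There are an integer $p=O(\varepsilon^{-1}\log(2d/\varepsilon))$, with an absolute implied constant, and a polynomial $G$ of degree at most $pd$, convex and nonnegative on $C$, such that*
$$(1+\varepsilon)^{-1}(f-f_*)\le G^{1/p}\le(1+\varepsilon)(f-f_*)\qquad\text{on }C.$$

**Proof.** Choose $p\ge2$ of the stated order with $(pd)^{2/p}\le1+\varepsilon$, and apply Theorem 4.3 after translation. $\square$

**Remark 4.5.** (i) The order $1/\varepsilon$ is necessary. The quartic $f(x)=3x^4-8x^3+6x^2$ is quasiconvex, with $f_*=0$ and $f(1+u)=1+4u^3+3u^4$. No power of $f$ is convex, since $x=1$ is a critical point that is not a minimizer. Moreover, $f(1+up^{-1/3})^p\to e^{4u^3}$, and this limit is not convex either. Hence there is $c>1$ such that the conclusion of Corollary 4.4 forces $(1+\varepsilon)^{p}\ge c$.

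(ii) The sharpness in Theorem 4.3(b) concerns $G_1$. We do not determine the best factor over all convex polynomials of degree $d$.

The next example shows that exact convexification by a change of scale is impossible, even for polynomials.

**Example 4.6.** Let $\Phi(t)$ be the real root of $\Phi^3+t^4\Phi=1$. This function is smooth. For large $|t|$ it equals $t^{-4}\Psi(t^{-12})$ with $\Psi$ analytic near $0$, so $\Phi''$ is bounded. Choose $a$ with $2a\ge\sup|\Phi''|$, and put
$$f(x,y)=r^3+ry^4,\qquad r=x+ay^2.$$
Then $S_\lambda(f)=\{x\le R_\lambda(y)-ay^2\}$, where $R_0=0$ and $R_\lambda(y)=\operatorname{sgn}(\lambda)|\lambda|^{1/3}\Phi(|\lambda|^{-1/6}y)$ for $\lambda\neq0$. Since $|R_\lambda''|\le2a$, $f$ is quasiconvex on $\mathbb R^2$.

Suppose that $\theta$ is strictly increasing and $\theta\circ f$ is convex on a disc centered at the origin. At $(-ay^2,y)$, with $y\neq0$ small, we have $f=0$ and $\partial f/\partial x=y^4>0$. Hence $\theta$ is Lipschitz near $0$. The convex function $\theta(f(x,0))=\theta(x^3)$ then has derivative zero at $0$, although it is strictly increasing. This is a contradiction. $\square$

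## 5. The duality gap of quasiconvex minimization problems

We return to problem (1), with real-valued functions $g_0\doteq f,g_1,\dots,g_m$ on $C$. Set
$$U\doteq F(C)+\mathbb R_+^{1+m},\qquad b_i\doteq\inf_Cg_i,\qquad \psi(a)\doteq\inf\{f(x):x\in C,\ g(x)\le a\}.$$
Let $\bar\psi(a)\doteq\lim_{\varepsilon\downarrow0}\psi(a_1+\varepsilon,\dots,a_m+\varepsilon)$. The next theorem replaces the convexity assumption of [15, Theorem 5.2(a)] by a conclusion: $U$ is convex up to an explicit dilation. The argument for (c) follows that of [21, Theorem 1].

**Theorem 5.1.** *Let (1) be feasible, and let $\kappa(g_i)\le\kappa_i<+\infty$ for $i=0,\dots,m$. Assume that $f_*$ is finite, and that $b_i$ is finite whenever $\kappa_i>1$. Define $\Delta:\mathbb R^{1+m}\to\mathbb R^{1+m}$ by $\Delta_i(z)=b_i+\kappa_i(z_i-b_i)$ if $\kappa_i>1$, and $\Delta_i(z)=z_i$ if $\kappa_i=1$.*

(a) *One has $\Delta(\operatorname{co}U)\subseteq U\subseteq\operatorname{co}U$.*

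(b) *For $i\ge1$ put $a_i=(\kappa_i-1)|b_i|$, with $a_i=0$ if $\kappa_i=1$. Then*
$$f_*+\frac{\bar\psi(a)-f_*}{\kappa_0}\le\nu\le\mu.\tag{11}$$

(c) *The set $U$ is closed, and so $\bar\psi=\psi$, if $C$ is compact and all the $g_i$ are lsc. The same holds if $C$ is a polyhedron and every $g_i$ is a polynomial that is either affine or bounded below on $C$.*

*For polynomials of degrees at most $d_i$ that are quasiconvex on $C$, one may take $\kappa_i=M_{d_i}$.*

**Proof.** (a): If $z\in\operatorname{co}U$, then $z\ge\sum t_jF(x_j)$ for some convex combination. Let $x=\sum t_jx_j$. By (7), or by convexity when $\kappa_i=1$, we get $g_i(x)\le\Delta_i(z)$ for every $i$.

(b): Clearly $f_*\le\nu\le\mu<+\infty$. We claim that $(\nu,0)\in\overline{\operatorname{co}}\,U$. Otherwise, separation gives $(\alpha,\Lambda)\in\mathbb R^{1+m}_+$ and $\delta>0$ with $\alpha f+\Lambda^\top g\ge\alpha\nu+\delta$ on $C$. If $\alpha>0$ this contradicts the definition of $\nu$, and if $\alpha=0$ it contradicts feasibility.

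Feasibility also gives $b_i\le0$ for $i\ge1$. So, by (a),
$$\Delta(\nu,0)=(f_*+\kappa_0(\nu-f_*),\,a)\in\overline U,$$
which yields (11).

(c): The compact case is immediate. In the polyhedral case we work in the affine hull of $C$, so that $\operatorname{int}C\ne\emptyset$. Let $I$ index the $g_i$ that are bounded below. Let $L$ be the subspace of directions along which all these polynomials are constant, and let $\Pi$ be the orthogonal projection onto $L^\perp$. For $i\in I$ we have $g_i=g_i\circ\Pi$, and $g_i$ is quasiconvex on the polyhedron $\Pi(C)$.

Suppose that $x_l\in C$ and $F(x_l)\le z^l\to z$. The set
$$S=\{y\in\Pi(C):g_i(y)\le z_i+1\ \ \forall i\in I\}$$
is closed and convex, contains $\Pi x_l$ for large $l$, and has nonempty interior in $L^\perp$. Let $v\in S^\infty$. For $y\in S$ and $i\in I$, the polynomial $t\mapsto g_i(y+tv)$ is bounded on $\mathbb R_+$, and hence constant. This identity extends to all $y$, so $v\in L\cap L^\perp=\{0\}$. Thus $S$ is compact, and we may assume $\Pi x_l\to\bar y$.

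The set $\{(\Pi x,w):x\in C,\ g_i(x)\le w_i\ \forall i\notin I\}$ is a polyhedron, so it is closed. Hence there is $x\in C$ with $\Pi x=\bar y$ and $g_i(x)\le z_i$ for $i\notin I$. For $i\in I$ we have $g_i(x)=g_i(\bar y)\le z_i$. Therefore $z\in U$. $\square$

The jump index determines exactly the worst duality gap that an objective function can produce under affine constraints.

**Corollary 5.2.** *Let $f$ be continuous and quasiconvex on $C$, and let $1\le\kappa<+\infty$. The following assertions are equivalent:*

(a) *$\kappa(f)\le\kappa$;*

(b) *every feasible problem (1) with affine constraints, posed on a compact convex set $C'\subseteq C$, satisfies*
$$\mu-\inf_{C'}f\le\kappa\,(\nu-\inf_{C'}f).$$

**Proof.** (a)⇒(b) follows from Theorem 5.1.

(b)⇒(a): Let $z=x+t(y-x)$. We may assume $f(z)>f(x)$, so that $f(y)>f(x)$. Let $x'$ be the point of $[x,y]$ nearest to $y$ at which $f\le f(x)$. Then $f(x')=f(x)=\min_{[x',y]}f$. By quasiconvexity, $z=x'+t'(y-x')$ with $0<t'\le t$.

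Take $C'=[x',y]$ and the constraints $\pm(\xi_i-z_i)\le0$ in the variable $\xi$. Then $\mu=f(z)$. Averaging the Lagrangian over $x'$ and $y$ gives $\nu\le(1-t')f(x')+t'f(y)$. Hence (b) implies (4). $\square$

**Remark 5.3.** (i) Corollary 5.2, applied to $h_d$, shows that the factor $\kappa_0=M_d$ in (11) is optimal for polynomials of degree $d$.

The shift $a$ is optimal as well. Take $C=[0,1]$, $f(x)=1-x$ and $g_1=h_d-\tau$, so that $\kappa_0=1$ and $|b_1|=\tau$. Averaging over the endpoints gives $\nu\le1-\tau$. So $\psi(a_1)\le\nu$ requires $a_1\ge h_d(\tau)-\tau$, which is asymptotic to $(M_d-1)\tau$ as $\tau\downarrow0$.

(ii) Suppose that all the $b_i$ are finite. As in the $p$-th power method of Li [19], replace $f$ by $(f-f_*)^p$ and $g_i$ by $(g_i-b_i)^p-|b_i|^p$, with $p\ge1$. The feasible set does not change, and by Proposition 3.1(b) the indices do not increase. So the new dual value $\nu_p$ satisfies
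$$\kappa_0^{-1/p}\big(\bar\psi(a^{(p)})-f_*\big)\le\nu_p^{1/p}\le\mu-f_*,\qquad a^{(p)}_i=(\kappa_i^{1/p}-1)|b_i|.$$
For polynomials of degree at most $d$ one may take $\kappa_i^{1/p}=M_d^{1/p}\le d^{2/p}$, whatever the numbers of variables and constraints.

## 6. Minimizing sums of quasiconvex polynomials

Sums of quasiconvex functions need not be quasiconvex, and may have many local minima. In contrast, inequality (7) can be summed. We consider
$$\mu\doteq\min_{x\in P}\ \sum_{i=1}^mf_i(x),\tag{12}$$
where $P\subseteq\mathbb R^n$ is a nonempty polytope given by rational inequalities, and the $f_i$ are rational polynomials of degree at most $d$. Each $f_i$ is assumed to be nonnegative and quasiconvex on $P$; an algorithm is not required to check this. The degree is fixed, while $n$ and $m$ are part of the input. Complexity refers to the Turing model.

We rely on three known results.

(R1) *The central-cut ellipsoid method* [16, Theorem 3.2.1]. Let $S$ be a closed convex subset of a known ball. Suppose that an oracle either accepts a rational point or returns a hyperplane separating it from $S$ within a prescribed tolerance. Then, in oracle-polynomial time, one finds either an accepted point or an ellipsoid of prescribed small volume containing $S$.

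(R2) *Convex minimization* [16, Theorem 4.3.13]. Let $Q$ be a convex body with known inner and outer balls and a membership oracle. Let $h:\mathbb R^n\to\mathbb R$ be convex, with a known Lipschitz constant and an oracle evaluating it to any accuracy. Then a rational $\eta$-minimizer of $h$ in $Q$ can be found in oracle time polynomial in the data and $\log(1/\eta)$. (The nearly feasible point provided in [16] is moved into $Q$ by a small contraction toward the center of the inner ball.)

(R3) *Label Cover* [3, 22]. An instance is a bipartite graph with a map $\pi_e:A\to B$ on each edge $e=(u,v)$. Left vertices receive labels in $A$ and right vertices labels in $B$. An edge is satisfied if $\pi_e$ sends the label of $u$ to that of $v$. For every $\omega>0$ there are finite $A,B$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than a fraction $\omega$ of the edges.

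The algorithm below uses the convex hull of a union of level sets, as in disjunctive programming [6]. The use of two-prover games for the hardness of nonlinear programs goes back to [8].

**Theorem 6.1.** *Fix $d\ge2$.*

(a) *Given an instance of (12) and rational $\varepsilon,\delta\in\,]0,1]$, one can compute $x\in P$ with*
$$\sum_if_i(x)\le(1+\varepsilon)M_d\,\mu+\delta$$
*in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

(b) *For every $1\le\gamma<M_d$ there is $\delta>0$ such that finding $x\in P$ with $\sum_if_i(x)\le\gamma\mu+\delta$ is NP-hard. This holds even when each $f_i$ depends on a single variable.*

*If the $f_i$ are also required to be quasiconvex on $\mathbb R^n$, both assertions hold with $\lceil d/2\rceil^2$ in place of $M_d$.*

**Proof.** Write $M=M_d$.

(a): We may assume that $P$ is full-dimensional, that no $f_i$ is constant, and that $1/\varepsilon$ is an integer. Compute balls $B(c,r)\subseteq P\subseteq B(c,R)$, and a number $L\ge1$ bounding the values and the Lipschitz constants of all the $f_i$ on $P$. Put
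$$\eta=\frac{\delta}{M(2m+1)},\qquad\beta=1+\frac\varepsilon7,\qquad\lambda_j=\eta\beta^j\quad(0\le j\le N),$$
where $N$ is the least integer with $\lambda_{N-2}\ge L$. Then $\beta^3\le1+\varepsilon$ and $N=O(\varepsilon^{-1}\log(L/\eta))$. Fix $f=f_i$ and let $S_j=\{x\in P:f(x)\le\lambda_j\}$.

*Step 1: inner balls.* Let $\theta=\min\{1,\eta(\beta-1)/(2RL)\}$. By the Lipschitz bound,
$$x\in S_{j-1}\ \Longrightarrow\ B(x+\theta(c-x),\theta r)\subseteq S_j.\tag{13}$$

We describe an oracle for $S_j$. A point $y\notin P$ is separated by an inequality of $P$, and a point $y\in S_j$ is accepted. Suppose that $y\in P$ and $f(y)>\lambda_j$. Fix a rational $n$-simplex in $B(c,r)$, and let $W$ be the set of its $\binom{n+d}{d}$ points whose barycentric coordinates are multiples of $1/d$. No nonzero polynomial of degree at most $d$ vanishes on $W$. So, for every $\tau\in\,]0,1]$, some point $y'=y+\tau(w-y)$ with $w\in W$ has $\nabla f(y')\ne0$.

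Choose $\tau$ of polynomial size, so small that all these points are within the required tolerance of $y$ and satisfy $f>\lambda_j$. Quasiconvexity gives $\nabla f(y')^\top(x-y')\le0$ on $S_j$, which is the required separation.

By (R1) and (13), we find a point of $S_j$ in polynomial time whenever $S_{j-1}\ne\emptyset$. Run this procedure for $j=1,\dots,N-1$, and let $j_0$ be the first index at which it succeeds. Such an index exists because $S_{N-2}=P$. By (13), we know an inner ball for each $S_j$ with $j_0<j\le N$.

Given $x\in P$, let $l$ be the least index with $x\in S_l$. Then $j_0\le l+1$, so $j=l+2$ satisfies
$$j_0<j\le N,\qquad x\in S_j,\qquad\lambda_j\le(1+\varepsilon)f(x)+2\eta.\tag{14}$$

*Step 2: a convex substitute.* Define
$$\sigma(u)=\max_{j_0<j\le N}\ \max_{y\in S_j}\,(u^\top y-\lambda_j),\qquad H(x)=\max_{\|u\|\le L}\,(u^\top x-\sigma(u)).$$
Both functions are convex and Lipschitz on $\mathbb R^n$. One application of (R2) to each $S_j$ evaluates $\sigma$ to any accuracy, and a further application evaluates $H$. We claim that
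$$f/M\le H\le(1+\varepsilon)f+2\eta\qquad\text{on }P.\tag{15}$$
The upper bound follows from (14). For the lower bound, let $Z$ be the convex hull of the sets $S_j\times\{\lambda_j\}$, $j_0<j\le N$. This set is compact, and the minimax theorem gives
$$H(x)=\min_{(y,\lambda)\in Z}(\lambda+L\|x-y\|).$$
For $(y,\lambda)\in Z$, Theorem 3.4 and Theorem 3.2(c) at level $0$ give $f(y)\le M\operatorname{co}f(y)\le M\lambda$. Therefore
$$f(x)\le M\lambda+L\|x-y\|\le M(\lambda+L\|x-y\|),$$
which proves (15).

*Step 3: minimization.* Let $H_i$ be the function built from $f_i$. Use (R2) to find an $\eta$-minimizer $x$ of $\sum H_i$ on $P$. The applications of (R2) are nested only three deep, so the total time is polynomial. By (15),
$$\sum_if_i(x)\le M\sum_iH_i(x)\le M\big((1+\varepsilon)\mu+2m\eta+\eta\big)=(1+\varepsilon)M\mu+\delta .$$

(b): Since $h_d(0)=0$ and $h_d'(0)=M$, there is $c_0>0$ with $h_d(t)\ge Mt-c_0t^2$ on $[0,1]$. Put $\delta=(M-\gamma)/3$ and $\omega=\delta/c_0$.

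Given an instance of (R3) with edge set $E$, let $P$ be defined by
$$x_{u,a}\ge0,\qquad\sum_{a\in A}x_{u,a}=1,\qquad y_{v,b}=\sum_{a:\,\pi_e(a)=b}x_{u,a}\qquad(e=(u,v)\in E,\ b\in B).$$
If $P$ is empty, which linear programming detects, the instance is not fully satisfiable. Otherwise we minimize
$$\Phi(x,y)=\frac1{|E|}\sum_{(u,v)\in E}\ \sum_{a\in A}h_d(x_{u,a}).$$
Each term is nonnegative and quasiconvex on $P$. A labeling that satisfies all edges gives a $0$–$1$ point of $P$ with $\Phi=1$. In this case the approximate solution has $\Phi\le\gamma+\delta$.

Suppose instead that no labeling satisfies more than a fraction $\omega$ of the edges. Given $(x,y)\in P$, label the vertices independently according to the probability vectors $x_u$ and $y_v$. The edge $e=(u,v)$ is satisfied with probability
$$\sum_ax_{u,a}\,y_{v,\pi_e(a)}\ge\sum_ax_{u,a}^2.$$
So the average of $\sum_ax_{u,a}^2$ over the edges is at most $\omega$. It follows that $\Phi\ge M-c_0\omega=M-\delta>\gamma+\delta$ on all of $P$. The approximate solution thus distinguishes the two cases of (R3).

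For the last assertion, note that $\lceil d/2\rceil^2=M_{d'}$, where $d'$ is the largest odd integer not exceeding $d$. By Theorem 3.4(a) and (b), the proof of (a) works with $M=M_{d'}$. In the proof of (b), use $h_{d'}$, which is increasing on $\mathbb R$. $\square$

For polynomials that are quasiconvex on the polytope, the threshold is therefore $2$ for quadratics, $4$ for cubics and $6$ for quartics.
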